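\documentclass[12pt, journal, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Analysis of the $\epsilon$-Best Response Algorithm for the Binary-Preference Capacitated Selfish Replication Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the binary-preference capacitated selfish replication (CSR) game on a connected, undirected and unweighted network with $n\ge 2$ nodes and diameter $D$, where each player stores one resource and needs all of them, and a missing resource costs $D+1$. Etesami and Ba\c{s}ar proved that for $\epsilon>1$ the $\epsilon$-best response algorithm reaches a $(2\epsilon+1)$-approximation of the optimal allocation in $\mathcal{O}(n^2D^{\log_\epsilon n})$ steps. We give a self-contained proof made of two one-paragraph arguments. The first compares two sorted lists of access costs term by term, and also shows that the price of anarchy is at most 3. The second counts the values of a lexicographically decreasing integer vector, and gives the sharper bound of fewer than $D^{\log_\epsilon n}$ steps, for every initial allocation and every order of updates.
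\end{abstract}

\section{Introduction}
In peer-to-peer systems, web caches and other networks with limited storage, each node keeps a few resources and fetches the rest from other nodes. When the nodes choose what to keep in their own interest, one would like to know how soon their choices settle and how far the outcome is from the best allocation. The capacitated selfish replication (CSR) game of Gopalakrishnan et al.\ \cite{gopal} is a basic model for both questions.

For binary preferences on undirected networks, it was shown in \cite{gopal} that the game has an ordinal potential, and therefore a pure Nash equilibrium (NE). The time needed to reach one was studied in \cite{eb14}. Earlier, Ko and Rubenstein \cite{ko} had analyzed essentially the same local updates as a coloring protocol, proving convergence and a factor 3 guarantee on the distance from a node to its farthest color. Etesami and Ba\c{s}ar \cite{eb15} (see also the journal version \cite{eb17}) bounded the price of anarchy by 3 and introduced the $\epsilon$-best response algorithm, whose analysis is their main theorem. A greedy 3-approximation of the optimal allocation was later given in \cite{etesami}. That result concerns a different algorithm, and does not bound the length of $\epsilon$-best response dynamics from an arbitrary allocation.

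In \cite{eb15}, the number of steps is controlled by a real-valued potential, the sum of the players' radii raised to the power $-\log_\epsilon n$. Its decrease is estimated through a three-case analysis, which leaves some exceptional steps to be counted with a lemma from \cite{eb14}. The approximation factor is obtained by introducing a resource-radius for each node, proving by contradiction that a suitably shrunken ball has no repeated resource, and estimating the final and the optimal costs separately. The price of anarchy has its own proof.

In this paper, we prove the same theorem without these devices. For the number of steps, we only record how many players have radius below each power of $\epsilon$. No decrease has to be estimated and no step is exceptional, and the bound improves by a factor of $n^2$. For the cost, we compare a player's $m$th nearest resource in one allocation with her $m$th nearest resource in another, which handles the algorithm and the price of anarchy together.

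Both arguments build on known ideas. Lexicographic comparison of radii underlies the convergence results for exact best responses in \cite{gopal,eb14}, and grouping values into geometric ranges is standard. The observation that a ball with a repeated resource must be close to all the resources is due to \cite{ko}, and is also the geometric step in \cite{eb15}. What we contribute is the choice of the counts and of the term-by-term comparison, with which these ideas suffice on their own.

Section~\ref{sec:model} describes the game, the algorithm and the theorem of \cite{eb15}. Section~\ref{sec:poa} proves the cost comparison and deduces the bound on the price of anarchy. Section~\ref{sec:alg} counts the steps and completes the proof of the main theorem, and Section~\ref{sec:conclusion} concludes.

\textbf{Notations}: We write $[n]=\{1,\ldots,n\}$, and $|S|$ for the size of a set $S$. Throughout, $\mathcal{G}=([n],\mathcal{E})$ is a connected, undirected and unweighted graph with $n\ge2$ nodes, shortest-path distance $d$, and diameter $D$. Its balls are $B(i,q)=\{j\in[n]: d(i,j)\le q\}$.

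\section{Problem Formulation and Existing Results}\label{sec:model}
We use the model and the conventions of \cite{eb15}.

\subsection{CSR Game Model}
The players are the nodes of $\mathcal{G}$, and $O$ is a set of $k$ resources. In an allocation profile $P\in O^n$, player $i$ holds the single resource $P_i$. Let $d_P(i,o)$ be the distance from $i$ to the nearest holder of $o$, possibly $i$ herself, with $d_P(i,o)=D+1$ if nobody holds $o$. The cost of player $i$ and the social cost are
\[
C_i(P)=\sum_{o\in O}d_P(i,o),\qquad C(P)=\sum_{i=1}^n C_i(P).
\]
An optimal allocation $P^o$ minimizes $C$. The \emph{radius} $r_i(P)$ is the distance from $i$ to the nearest other holder of $P_i$, with $r_i(P)=D$ if there is none. Thus $1\le r_i(P)\le D$.

\begin{remark}\label{rem:radius}
A best response maximizes the radius of the player who makes it. Indeed, let $x_o$ be the distance from $i$ to the nearest other holder of $o$, or $D+1$ if there is none. By holding $o$, player $i$ has cost $\big(\sum_{o'\in O}x_{o'}\big)-x_o$ and radius $\min\{x_o,D\}$.
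\end{remark}

\subsection{$\epsilon$-Best Response Algorithm}
{\bf\textit{Algorithm (\cite{eb15}):}} Fix $\epsilon>1$ and start from any profile. While some player can multiply her radius by at least $\epsilon$ by changing her resource, choose any such player and let her switch to any best response. Each switch is one step.

\begin{theorem}[{\cite[Theorem 4]{eb15}}]\label{thm:old}
The algorithm stops within $\mathcal{O}(n^2D^{\log_\epsilon n})$ steps, at a profile $\overline{P}$ with $C(\overline{P})\le(2\epsilon+1)C(P^o)$.
\end{theorem}

The next two sections prove a sharper form of this statement, Theorem~\ref{thm:main}, using no outside result.

\section{Stable Profiles and the Price of Anarchy}\label{sec:poa}
In this section we bound the cost of every profile in which no player can increase her radius by much.

\begin{definition}
For $\epsilon\ge1$, a profile $P$ is \emph{$\epsilon$-stable} if no player can multiply her radius by more than $\epsilon$ by changing her resource, that is,
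\begin{equation}\label{eq:stable}
\min\{d_P(j,o),D\}\le\epsilon\, r_j(P)\qquad\text{for all } j\in[n],\ o\in O.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:cost}
If $P$ is $\epsilon$-stable, then $C_i(P)\le(2\epsilon+1)C_i(Q)$ for every player $i$ and every profile $Q$.
\end{lemma}
\begin{proof}
Sort the terms of $C_i(P)$ as $p_1\le\dots\le p_k$ and those of $C_i(Q)$ as $q_1\le\dots\le q_k$. Fix $m\in[k]$ and put $q=q_m$. It suffices to show that $p_m\le(2\epsilon+1)q$, and since $p_m\le D+1$ we may assume $q\le D$. The ball $B(i,q)$ contains at least $m$ different resources under $Q$, so it has at least $m$ nodes. If its nodes hold distinct resources under $P$, then $p_m\le q$. Otherwise some node $j$ of the ball shares its resource with another node of the ball, so $q\ge1$ and $r_j(P)\le 2q$. Then by \eqref{eq:stable}, every resource $o$ satisfies
\[
d_P(i,o)\le\min\{q+d_P(j,o),\,1+D\}\le q+\epsilon\, r_j(P)\le(2\epsilon+1)q. \qedhere
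\]
\end{proof}

By Remark~\ref{rem:radius}, every pure NE is $1$-stable. Summing Lemma~\ref{lem:cost} over the players, with $Q=P^o$, therefore gives the bound on the price of anarchy.

\begin{corollary}[{\cite[Theorem 2]{eb15}}]
Every pure Nash equilibrium $P^*$ satisfies $C(P^*)\le3C(P^o)$.
\end{corollary}

\section{Quasi-Polynomial Convergence of the Algorithm}\label{sec:alg}
In this section we count the steps. The point is that each step carries the radius of the updating player across a power of $\epsilon$.

\begin{lemma}\label{lem:steps}
Let $\epsilon>1$ and $L=\lfloor\log_\epsilon D\rfloor$. Any sequence of single-player updates, each of which multiplies the radius of the updating player by at least $\epsilon$, has fewer than $n^L$ updates.
\end{lemma}
\begin{proof}
For $\ell\in[L]$, let $S_\ell$ be the set of players who share their resource with another player at distance less than $\epsilon^\ell$. Suppose that player $i$ updates, raising her radius from $r$ to $r'$, and let $\epsilon^\ell$ be the smallest integer power of $\epsilon$ exceeding $r$. Then
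\[
1\le r<\epsilon^\ell\le\epsilon r\le r'\le D,
\]
so $\ell\in[L]$ and $i$ leaves $S_\ell$. Every pair of players that begins to share a resource includes $i$, and so is at distance at least $r'\ge\epsilon^\ell$. Hence nobody enters any of $S_1,\ldots,S_\ell$, and the vector $(|S_1|,\ldots,|S_L|)$ strictly decreases in lexicographic order. Since sharing is mutual, each entry is one of the $n$ numbers $0,2,3,\ldots,n$. The vector thus has at most $n^L$ possible values, and it can decrease at most $n^L-1$ times.
\end{proof}

\begin{example}
Take a star with $n\ge3$ nodes, two resources and $\epsilon=2$, so that $D=2$ and $L=1$. If all the players start with the same resource, the leaves can switch one after another, each raising her radius from 1 to 2. Along the way $|S_1|$ takes the values $n,n-1,\ldots,2,0$, and the run has exactly $n^L-1$ steps.
\end{example}

The main theorem follows by putting the two lemmas together.

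\begin{theorem}\label{thm:main}
Consider the CSR game of Section~\ref{sec:model}, and let $\epsilon>1$. From every initial profile, and however the players and their best responses are chosen, the $\epsilon$-best response algorithm stops after fewer than
\[
n^{\lfloor\log_\epsilon D\rfloor}\le D^{\log_\epsilon n}
\]
steps. Its final profile $\overline{P}$ satisfies $C_i(\overline{P})\le(2\epsilon+1)C_i(Q)$ for every player $i$ and every profile $Q$. In particular, $C(\overline{P})\le(2\epsilon+1)C(P^o)$.
\end{theorem}
\begin{proof}
By Remark~\ref{rem:radius}, each step multiplies the radius of the updating player by at least $\epsilon$. Lemma~\ref{lem:steps} then bounds the number of steps, and $n^{\log_\epsilon D}=D^{\log_\epsilon n}$. By the stopping rule $\overline{P}$ is $\epsilon$-stable, so Lemma~\ref{lem:cost} bounds the costs.
\end{proof}

\begin{corollary}
With $\epsilon=e$, the algorithm stops after fewer than $n^{\ln D}$ steps, at a social cost of at most $2e+1$ times that of an optimal allocation or of any pure NE.
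\end{corollary}

\begin{remark}
In \cite{eb15}, $D+1$ is offered as one choice of a large cost for a missing resource. Any cost $M>D$ can be used, provided that the radius of a sole holder is also set to $M$. Condition \eqref{eq:stable} then reads $d_P(j,o)\le\epsilon r_j(P)$, and the proof of Lemma~\ref{lem:cost} goes through with $p_m\le M$ and $d_P(i,o)\le q+d_P(j,o)$. In Lemma~\ref{lem:steps} a sole holder never updates, so $r\le D$ and $\ell\le L+1$. Using the sets $S_1,\ldots,S_{L+1}$ gives fewer than $nD^{\log_\epsilon n}$ steps, which is still within the bound of Theorem~\ref{thm:old}. If instead the radius of a sole holder stays $D$, then nobody can update on a complete graph, and no approximation factor independent of $M$ is possible.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have given a short proof that, in the CSR game of Section~\ref{sec:model}, the $\epsilon$-best response algorithm finds a $(2\epsilon+1)$-approximate allocation in fewer than $D^{\log_\epsilon n}$ steps. The same cost comparison bounds the price of anarchy by 3.

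Our bound on the number of steps is still quasi-polynomial for fixed $\epsilon$. Finding the true worst-case length of a run on networks of large diameter is a natural next question.

\end{document}
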